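# The Price of Sequential Correct Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential correct screening reports a shrinking set that, with probability $1-\alpha$, contains at all times the $m$ variables with the largest means. We ask whether one sampling rule can bring this set down to every size as quickly as a rule that is told the size in advance. It cannot, and we determine the loss for Gaussian variables as $\alpha\to0$. We characterize the smallest possible loss at each parameter and give one procedure that attains it at all parameters. Its worst-case value is exactly $e$. With equal variances it falls to $e/(e-1)$, in the limit where no single discarded variable takes a noticeable share of the sample. In both cases we find the exact trade-off between the speed of the interim reports and the speed of the final identification.

## 1 Introduction

An experiment that compares $k$ candidates often ends before the best $m$ of them are known. Classical ranking and selection procedures then have nothing to report. Toyoda and Uematsu (2025) addressed this with *Sequential Correct Screening* (SCS), which maintains a shortlist that is valid whenever it is inspected. Their procedure accepts any sampling rule, and they left open how to choose one, suggesting the expected time to reach size $m$ as a criterion.

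That criterion ignores the interim shortlists, which are the reason for screening sequentially. Let $\tau_r$ be the first time the shortlist has at most $r$ members. Someone who may stop at any moment wants all of $\tau_{k-1},\dots,\tau_m$ to be small. Are these goals compatible, and if not, what does it cost to pursue them together?

### 1.1 The price of interim reports

We compare $\mathbb E\tau_r$, for every $r$, with the least expected sample size of a valid procedure designed for that $r$ alone. The *price* is the smallest achievable value of the largest of these ratios. We obtain three results.

First, we characterize the price at every parameter by a finite-dimensional optimization problem. A single anytime-valid procedure attains it without knowing the parameter.

Second, the worst-case price is exactly $e$, for each $m$. More generally, if all interim sizes must be reached within a factor $e^\lambda/\lambda$, where $0<\lambda\le1$, the best guarantee for the final identification is the factor $(e^\lambda-1)/\lambda$.

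Third, with equal variances the constant becomes $e/(e-1)$, and an interim factor $R$ costs a final factor $R\log\{R/(R-1)\}$. These values are exact once the sample size of a single discarded variable is treated as negligible, in the sense of Section 3.

The conflict arises because the cutoff for membership in the top $m$ is unknown. Sampling the leaders sharpens the cutoff and makes every later removal cheaper. This investment pays only if many removals follow.

### 1.2 Comparison to related works

For one stopping time, optimal sampling is well understood. Building on Chernoff (1959), Garivier and Kaufmann (2016) found the exact asymptotic cost of identifying the best variable. Degenne and Koolen (2019) treated problems with several correct answers, which covers our benchmark for each fixed $r$. Recent work continues on top-$m$ selection (Goldberger and Rudi, 2026; Kuang and Xia, 2026) and on anytime-valid sets of models or ranks (Arnold et al., 2026; Khosravi and Huo, 2026). We know of no result on the joint optimality of the times $\tau_r$.

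The closest question is that of Kano et al. (2019), who output, one at a time, the variables above a *known* threshold. Each variable can then be tested on its own, so the conflict studied here is absent.

**Table 1.** Comparison of guarantees.

| Work | Output | Efficiency guarantee |
|---|---|---|
| Kalyanakrishnan et al. (2012) | one set of size $m$ | upper bound |
| Degenne and Koolen (2019) | one answer | exact, for one stopping time |
| Kano et al. (2019) | growing list, known cutoff | near-optimal for every length |
| Toyoda and Uematsu (2025) | shrinking shortlist | eventual identification |
| This paper | shrinking shortlist | exact, jointly for all sizes |

The constants come from online computation. The value $e$ is the ratio of randomized online bidding (Chrobak et al., 2008). The value $e/(e-1)$ is that of ski rental (Karlin et al., 1994) and of online bipartite vertex cover (Wang and Wong, 2015). Trade-offs with one favored horizon are studied for ski rental by Purohit et al. (2018) and Wei and Zhang (2020), and for bidding by Angelopoulos and Simon (2025). We claim no novelty for these abstract problems, although we prove what we use. Our contribution is to show that they govern screening. The main step for equal variances replaces the pooled likelihood evidence against a variable by weighted pairwise constraints (Lemma 2).

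### 1.3 Organization

Section 2 states the goals, and Section 3 defines the price. Section 4 gives the procedure, Section 5 the theorems, and Section 6 some open questions. The proofs are in the Supplementary Material.

## 2 Problem Statement

Fix $1\le m<k$. At each time $T$ we choose one variable, using past data and possibly external randomization, and observe a fresh independent draw from it. Variable $i$ has distribution $N(\theta_i,\sigma_i^2)$, with $\sigma_i>0$ known. Let $N_T$ and $\bar X_T$ be the vectors of sample sizes and sample means, with mean zero assigned to an unsampled variable.

The parameter space $\Theta$ consists of all $\theta\in\mathbb R^k$ whose $m$th and $(m+1)$th largest entries differ. Let $\mathcal S$ be the set of the top $m$ indices. In the analysis we label the variables so that $\theta_1\ge\dots\ge\theta_k$. Throughout, $\ell=\log(1/\alpha)$.

### 2.1 First goal: Correct screening

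A *strategy* is a sampling rule together with adapted sets $\hat{\mathcal S}_T$, starting from $\hat{\mathcal S}_0=[k]$. We use the requirements of Toyoda and Uematsu (2025).

**Property 1.** For every $\theta\in\Theta$:

1. the sets $\hat{\mathcal S}_T$ are nonincreasing;
2. with probability at least $1-\alpha$, all of them contain $\mathcal S$;
3. with probability at least $1-\alpha$, they eventually equal $\mathcal S$.

A strategy satisfying the first two requirements is called *$\alpha$-correct*. A one-shot selection rule is the special case that reports $[k]$ until it stops.

### 2.2 Second goal: Efficiency at every size

For $m\le r<k$, let
$$\tau_r=\inf\{T:|\hat{\mathcal S}_T|\le r\}.$$
We want every $\mathbb E_\theta\tau_r$ to be close to its own minimum over $\alpha$-correct strategies. We compare these quantities to first order as $\alpha\to0$, with the instance fixed.

## 3 Preliminaries

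For $n\in[0,\infty)^k$, write $|n|=\sum_jn_j$ and $\|\xi\|_n^2=\sum_jn_j\xi_j^2/(2\sigma_j^2)$. Inequalities between vectors are coordinatewise. The evidence against variable $i$ is
$$I_i(n,\theta)=\inf\bigl\{\|\theta-\vartheta\|_n^2:\ \#\{j:\vartheta_j>\vartheta_i\}\le m-1\bigr\}.$$

Call $i$ *removable* under $n$ if $I_i(n,\theta)\ge1$. Call $n$ an *$r$-design* if at least $k-r$ variables are removable, and let $C_r$ be the least $|n|$ among $r$-designs. We will see that $C_r\ell$ is the optimal cost of reaching size $r$.

We also use a slightly larger benchmark. For an integer $s\ge0$, let
$$C_r^s=\min\Bigl\{|n|+s\max_{i\in D}n_i:\ |D|=k-r,\ \text{all }i\in D\text{ are removable under }n\Bigr\}.$$
Thus $C_r^0=C_r$, and $C_r^s$ is nonincreasing in $r$. If an optimal design spends at most a share $\delta$ of its sample on each removed variable, then $C_r^s\le(1+s\delta)C_r$.

A *schedule* is a random chain $n^{k-1}\le\dots\le n^m$ in which each $n^r$ is an $r$-design. To give priority to the final identification, fix $\gamma\in(0,1]$ and set
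$$B_r=C_r^s\quad(r>m),\qquad B_m=\gamma C_m^s .$$
The price is
$$\rho_{s,\gamma}(\theta)=\min_{\text{schedules}}\ \max_{m\le r<k}\frac{\mathbb E|n^r|}{B_r}.\tag{3.1}$$
The basic case is $s=0$ and $\gamma=1$.

The evidence has an explicit form. Put $d_j(x)=(\theta_j-x)^2/(2\sigma_j^2)$ and
$$a(x)=\bigl(\#\{j:\theta_j>x\}-m+1\bigr)_+ .$$
Let $\Psi_x(n)$ be the sum of the $a(x)$ smallest of the numbers $n_jd_j(x)$ with $\theta_j>x$. It is nonincreasing in $x$.

**Lemma 1.** *Let $\theta\in\Theta$.*

*(a) The function $I_i$ is nondecreasing, homogeneous of degree one and upper semicontinuous in $n$. Moreover,*
$$I_i(n,\theta)=\inf_{x\ge\theta_i}\{n_id_i(x)+\Psi_x(n)\},\qquad 
\bigl|\sqrt{I_i(n,\theta)}-\sqrt{I_i(n,\theta')}\bigr|\le\|\theta-\theta'\|_n .\tag{3.2}$$

*(b) If $r-s\ge m$, then $C_r^s\le C_{r-s}$. With equal variances, $C_r^s$ is attained with $D=\{r+1,\dots,k\}$.*

*(c) The minimum in (3.1) is attained by a finitely supported schedule with $|n^m|\le kC_m$.*

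By (b), comparison with $C_r^s$ is at least as demanding as letting the shortlist lag behind the benchmark by $s$ variables.

### 3.1 Example

We will repeatedly use the identity
$$\min_{x\ge0}\{vx^2+u(\Delta-x)_+^2\}=\frac{\Delta^2}{1/u+1/v}.\tag{3.3}$$

**Example 1.** Let $2\sigma_j^2=1$ for all $j$. Fix $s$, and let $b$ be a large integer. Take $m=b^5$ variables with mean $b^2$, then $b$ variables with mean $1$, and $b^2$ variables with mean $0$.

To remove $t\le b$ variables, we can use the middle group as a cheap reference. Give $1+b^{-1/2}$ to each of $t$ zero-mean variables. Give $w=(1+\sqrt b)/(b+1)$ to each middle variable and $w/b^4$ to each top variable. Then $\Psi_x\ge(1+\sqrt b)(1-x)_+^2$ for $x\ge0$, and (3.3) yields
$$C^s_{k-t}\le t+4\sqrt b\qquad(1\le t\le b).\tag{3.4}$$

To remove all inferior variables, we can invest in the top group. Give $(1+1/b)/(b^2-1)^2$ to each top variable and $(1+b)/(b^2-1)^2$ to every other variable. Then
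$$C_m^s\le b+2.\tag{3.5}$$

So one can pay about $1$ per removal, or pay $b$ once and make all removals nearly free. This is the ski rental dilemma.

## 4 Methodology

### 4.1 Screening with pooled evidence

Define
$$\beta_T(z)=(1+1/\ell)\bigl\{z+\tfrac k2\log(1+\ell T)\bigr\}.$$

**Procedure 1 (Screening).** Set
$$\hat{\mathcal S}_T=\hat{\mathcal S}_{T-1}\setminus\{i:I_i(N_T,\bar X_T)\ge\beta_T(\ell)\}.$$

This applies a generalized likelihood ratio test to each variable.

#### 4.1.1 Comparison to SCS

SCS removes a variable only after $m$ others have lower confidence bounds above its upper bound. Procedure 1 can instead pool weak evidence from many variables.

The difference cannot be repaired by the sampling rule. Take $2\sigma_j^2=1$, with $m$ means equal to $2$, $m$ equal to $1$, and one equal to $0$. Giving $2$ to the last variable and $2/(m+1)$ to each of the others shows that $C_{k-1}\le6$. When its intervals cover, SCS cannot remove anything until $m$ lower bounds are positive. Apply the change of measure in Section A.3 to the alternative $\theta_j=0$. With probability tending to one, each such bound needs at least $(1-o(1))\ell/4$ draws. SCS therefore loses a factor of at least $m/24$ under any sampling rule.

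### 4.2 Sampling along a schedule

**Procedure 2 (Sampling).**

1. Draw $\lceil\sqrt\ell\rceil$ observations from each variable. Round the sample means to multiples of $1/\ell$, and call the result $\theta'$.
2. If $\theta'\in\Theta$, draw a chain from a schedule for $\theta'$ as in Lemma 1(c). For $r=k-1,\dots,m$ in turn, sample the variables that fall short until $N_T\ge(\ell+\ell^{9/10})n^r$. Abandon this step once $T\ge\ell^2$.
3. Thereafter, sample all variables in rotation.

## 5 Statistical Theory

### 5.1 Theory for a given parameter

**Theorem 1.** *Procedures 1 and 2 together satisfy Property 1 for every $\alpha\in(0,1)$.*

**Theorem 2.** *Fix $s$, $\gamma$ and $\theta\in\Theta$.*

*(a) Every family of $\alpha$-correct strategies satisfies*
$$\liminf_{\alpha\to0}\frac{\mathbb E_\theta\tau_r}{\ell}\ge C_r\ \text{ for each }r,\qquad 
\liminf_{\alpha\to0}\max_r\frac{\mathbb E_\theta\tau_r}{\ell B_r}\ge\rho_{s,\gamma}(\theta).$$

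*(b) Under Procedures 1 and 2, the maximum in (a) converges to $\rho_{s,\gamma}(\theta)$. For a prescribed $r$, if step 2 follows only an optimal $r$-design for $\theta'$, then $\mathbb E_\theta\tau_r/\ell\to C_r$.*

Part (a) covers strategies tuned to the given $\theta$. Theorem 1 and the upper bounds in (b) also hold for sub-Gaussian variables with variance proxies $\sigma_i^2$, with the same proofs.

### 5.2 Theory for the worst-case price

**Theorem 3.** *Fix $m$, $s$ and $\gamma$. Put $\lambda=\min\{1,-\log(1-\gamma)\}$, with $\lambda=1$ when $\gamma=1$. Then*
$$\sup_{k,\sigma,\theta}\rho_{s,\gamma}(\theta)=\frac{e^\lambda}{\lambda}.$$
*In particular, $\sup\rho_{0,1}=e$.*

**Theorem 4.** *Suppose that $\sigma_1=\dots=\sigma_k$.*

*(a) There is an absolute constant $A$ such that, for $s\ge36^6$ and all $k,m,\theta,\gamma$,*
$$\rho_{s,\gamma}(\theta)\le\frac{1+As^{-1/6}}{1-e^{-\gamma}}.$$

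*(b) For every $s\ge0$ and every $\gamma$, $\ \sup_{k,m,\theta}\rho_{s,\gamma}(\theta)\ge1/(1-e^{-\gamma})$.*

*(c) For $s\ge1$, $\ \rho_{s,1}(\theta)\le1+m/s$.*

Hence, as $s\to\infty$, the worst-case value of $\rho_{s,1}$ under equal variances tends to $e/(e-1)$. If $m$ is held fixed, it tends to $1$. We have not optimized the rate or the threshold in (a).

#### 5.2.1 Discussion of the trade-off

Taking $\gamma=1-1/e$ in Theorem 3 gives a procedure that reaches every size within a factor $e$ and finishes within a factor $e-1$. If only a 10% delay of the final identification is acceptable, the best interim guarantee is about $6.4$. With equal variances and large $s$, it is about $5.7$.

No finite interim guarantee is compatible with an asymptotically optimal final identification, even with equal variances. A uniform interim factor $R$ and a final factor $1$ would give $\rho_{0,1/R}\le R$. Theorem 4(b) rules this out, because $1/(1-e^{-1/R})>R$.

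## 6 Conclusion

Interim shortlists have an unavoidable sampling cost, but it is bounded by a universal constant, and one procedure pays the least possible cost at every parameter.

Three questions remain. First, for equal variances and $s=0$, we have shown only that the worst-case price lies between $e/(e-1)$ and $e$. Second, our efficiency results are first-order statements as $\alpha\to0$, and the regime of fixed $\alpha$ and growing $k$ may behave differently. Third, we assume independent draws, whereas SCS remains valid under arbitrary dependence between the streams.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

(a) The function $I_i$ is an infimum of nonnegative linear functions of $n$, and $\sqrt{I_i}$ is the distance from $\theta$ to a set in the seminorm $\|\cdot\|_n$. This gives every claim except the formula. Given $\vartheta_i=x$, the cheapest alternative lowers to $x$ all other means above $x$, except the $m-1$ most expensive ones. A value $x<\theta_i$ does no better than $x=\theta_i$. The formula follows.

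(b) Let $D$ be a set of removable variables and $x^*=\max_{i\in D}\theta_i$. By (3.2), $\Psi_{x^*}(n)\ge1$. Hence a variable with $\theta_i\le x^*$ is removable exactly when
$$n_id_i(x)+\Psi_x(n)\ge1\qquad\text{for all }x\ge x^*.$$
For such $x$, the term $\Psi_x(n)$ involves only variables with means above $x^*$.

Now take an optimal $(r-s)$-design and $k-r+s$ of its removable variables. Set the $s$ largest of their sample sizes to zero. The other $k-r$ remain removable, which gives $C_r^s\le C_{r-s}$.

With equal variances, permute the sample sizes of the variables with means at most $x^*$, so that the $t$th lowest variable receives that of the $t$th lowest member of $D$. The displayed condition is preserved.

(c) Let $n^*$ be an optimal $m$-design and put $n^k=0$. In a chain, take the largest $r$, if any, with $|n^r|>|n^{r+1}|+C_m$. Replace each of $n^r,\dots,n^m$ by $n^{r+1}+n^*$. No cost increases, and now $|n^m|\le kC_m$. Such chains form a compact set, so the convex hull of their cost vectors is compact. Carathéodory's theorem gives a finitely supported minimizer. ∎

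### A.2 Proof of Theorem 1

We use the mixture method of Robbins (1970). Put $S_{jT}=N_{jT}(\bar X_{jT}-\theta_j)/\sigma_j$. For each $\xi\in\mathbb R^k$, the process $\exp\sum_j(\xi_jS_{jT}-\xi_j^2N_{jT}/2)$ is a supermartingale. Averaging over independent $\xi_j\sim N(0,\ell)$ gives the supermartingale
$$\prod_j(1+\ell N_{jT})^{-1/2}\exp\Bigl\{\frac{\ell S_{jT}^2}{2(1+\ell N_{jT})}\Bigr\}.$$
Since $\ell N/(1+\ell N)\ge(1+1/\ell)^{-1}$ for $N\ge1$, Ville's inequality yields
$$\mathbb P\bigl(\exists T:\ \|\bar X_T-\theta\|_{N_T}^2\ge\beta_T(z)\bigr)\le e^{-z}.\tag{A.1}$$

The first requirement of Property 1 holds by construction. For $i\in\mathcal S$ we have $I_i(N_T,\bar X_T)\le\|\bar X_T-\theta\|_{N_T}^2$, so (A.1) with $z=\ell$ gives the second.

Under rotation, $N_{jT}/T\to1/k$ and $\bar X_T\to\theta$ almost surely. For $i\notin\mathcal S$, the evidence therefore grows linearly in $T$, while $\beta_T(\ell)=O(\log T)$. This gives the third. ∎

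### A.3 Proof of Theorem 2

(a) We change measure on events that localize the sample sizes, in the spirit of Degenne and Koolen (2019). Fix $n$ and a variable $i$ that is not removable under $n$. After an arbitrarily small perturbation, there is $\vartheta\in\Theta$ with $i$ in its top $m$ and $\|\theta-\vartheta\|_n^2\le1-2\eta$ for some $\eta>0$. The event
$$E=\{\tau_r<\infty,\ N_{\tau_r}\le\ell n,\ i\notin\hat{\mathcal S}_{\tau_r}\}$$
has $\mathbb P_\vartheta(E)\le\alpha$.

Under $\theta$, the log-likelihood ratio of $\theta$ to $\vartheta$ at time $T$ is $\|\theta-\vartheta\|_{N_T}^2$ plus a martingale whose increments have bounded variance. By Doob's inequality, that martingale is $O_p(\sqrt\ell)$ uniformly over $T\le\ell|n|$. Hence
$$\mathbb P_\theta(E)\le e^{(1-\eta)\ell}\alpha+o(1)\to0 .$$

Fix $M,h>0$, and apply this to the finitely many points of $h\mathbb Z^k$ in $[0,M+h]^k$. With probability tending to one, either $\tau_r>M\ell$, or rounding $N_{\tau_r}/\ell$ up to $h\mathbb Z^k$ gives an $r$-design. Taking $M\ge C_r$ and $h$ arbitrarily small proves the first bound.

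For the second, take a sequence $\alpha\to0$ that attains the lower limit, which we may assume is finite. The chains $(N_{\tau_r}/\ell)_r$ are then tight. The set of $r$-designs is closed, so every weak limit point is a schedule. Fatou's lemma completes the proof.

(b) Consider the event that $\|\theta'-\theta\|_\infty\le\ell^{-1/8}$ and that $\|\bar X_T-\theta\|_{N_T}^2<\beta_T(\sqrt\ell)$ for all $T$. By the sub-Gaussian tail bound and (A.1), it fails with probability $O(e^{-c\ell^{1/4}})$ for some $c>0$.

Suppose the first of these conditions holds. By (3.2), a bounded design for either of $\theta,\theta'$ becomes a design for the other after multiplication by $1+O(\ell^{-1/8})$, with the same variables removable. Applying this to the optimizers at $\theta$ shows that $C_r^s(\theta')$ is bounded, so we may also apply it in reverse. Together with Lemma 1(c), this gives
$$B_r(\theta')=B_r(\theta)+o(1),\qquad\rho_{s,\gamma}(\theta')\le\rho_{s,\gamma}(\theta)+o(1),$$
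and the chain drawn in step 2 is bounded. In particular, step 2 is not abandoned for large $\ell$.

On the full event, at the end of stage $r$, at least $k-r$ variables satisfy
$$\sqrt{I_i(N_T,\bar X_T)}\ge\sqrt{\ell+\ell^{9/10}}\,\{1-O(\ell^{-1/8})\}-O(\ell^{1/4})>\sqrt{\beta_T(\ell)},$$
because $\beta_T(\ell)=\ell+O(\log\ell)$. Thus $\tau_r\le\ell|n^r|+o(\ell)$. Given $\theta'$, the mean of $|n^r|$ is at most $\rho_{s,\gamma}(\theta')B_r(\theta')$.

It remains to bound the contribution of the complementary event. For large $\ell$ and $T\ge2\ell^2$, every sample size is at least $T/(3k)$. So $I_i(N_T,\theta)\ge c_1T$ for all $i\notin\mathcal S$, with $c_1>0$. By (3.2) and (A.1), $\mathbb P(\tau_m>T)\le e^{-c_2T}$ for some $c_2>0$. Hence $\mathbb E\tau_m^2=O(\ell^4)$, and by the Cauchy–Schwarz inequality the complementary event contributes $o(1)$.

The same argument applies to a single $r$-design. ∎

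### A.4 Proof of Theorem 3

**Upper bound.** Put $R=e^\lambda/\lambda$ and $c=(e^\lambda-1)/\lambda$. Then $c/R=1-e^{-\lambda}\le\gamma$. Measure costs in units of $C_m$.

Let $G(u)=c-1+u$ on $[0,1]$. Extend $G$ continuously to $u<0$ by solving $G'(u)=G(u+1)/R$, one unit interval at a time. For $u\le0$, define
$$H(u)=G(u)-\lambda\int_0^1e^{-\lambda v}G(u+v)\,dv .$$
Direct calculation gives $H(0)=0$ and $H'=\lambda H$, so $H=0$. At a largest zero of $G$ we would have $H<0$. Therefore $G$ is positive and increasing. Also $G(-\infty)=0$, because $G'\ge G(-\infty)/R$ is integrable. The function $g=G'$ increases continuously from $0$ to $c/R<1$ on $(-\infty,0)$, and equals $1$ on $[0,1]$.

Draw $U$ uniformly from $[0,1]$, and go through the budgets $g(U-q)$, $q=0,1,2,\dots$, in increasing order. With each budget, buy an optimal $r$-design for the smallest affordable $r$, if there is one. Let $n^r$ be the sum of the purchases up to and including the first budget that is at least $C_r$. This is a schedule.

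Let $u=\inf\{v:g(v)\ge C_r\}\le0$. The budgets used for $n^r$ have arguments at most $u+1$, so
$$\mathbb E|n^r|\le G(u+1)=Rg(u-)\le RC_r .$$
Also $\mathbb E|n^m|\le G(1)=c\le\gamma R$. Since $C_r\le C_r^s$, the price is at most $R$.

**Lower bound.** Let $\rho$ be the supremum in the theorem.

*Step 1: the instances.* Fix $\delta>0$ and an integer $Q\ge2$, and put $b_q=e^{\delta(q-Q)}$ for $1\le q\le Q$. For a large integer $K$, take:

- $m-1$ *leaders* with mean $K^{Q+1}$ and $2\sigma^2=1$;
- $Q$ *references*, the $q$th with mean $K^q$ and $2\sigma^2=b_qK^{2q}$;
- $K^{2Q-1}$ *nulls* with mean $0$ and $2\sigma^2=1$.

Put $r_q=k-K^{2q-1}$ for $q<Q$, and $r_Q=m$.

Give $b_q(1-K^{-1/4})^{-2}$ to reference $q$, and $1/K$ to each leader and each other reference. Give $K^{1/2-2q}$ to each of $K^{2q-1}$ nulls. For $x\le K^{q-1/4}$, the leaders and reference $q$ supply $m$ terms of size at least one, so $\Psi_x\ge1$. For larger $x$, each sampled null and each lower reference has $n_id_i(x)\ge1$. Therefore
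$$C^s_{r_q}\le b_q+o(1)\qquad(K\to\infty).$$

Conversely, any $r_q$-design has a removable null with sample size at most $|n|/(K^{2q-1}-Q)$. Write $n_{(p)}$ for the sample size of reference $p$. Take $x=K^{q-1}$ in (3.2), and bound $\Psi_x$ by the sum that omits the leaders. This gives
$$1\le O(|n|/K)+\sum_{p\ge q}n_{(p)}/b_p .$$

For an optimal schedule, let $y_p^q$ be a subsequential limit of $\mathbb En^{r_q}_{(p)}/b_p$ as $K\to\infty$, taken jointly in $p$ and $q$. These numbers are nondecreasing in $q$ and satisfy
$$\sum_{p\ge q}y_p^q\ge1,\qquad\sum_pb_py_p^q\le\rho b_q,\qquad\sum_pb_py_p^Q\le\gamma\rho .\tag{A.2}$$

*Step 2: a delay inequality.* Place intervals of lengths $y_1^1,\dots,y_{Q-1}^{Q-1},1$ side by side, the last being $[0,1]$. Let $u_q$ be the left endpoint of the $q$th. Let $g=b_q$ on that interval and $g=0$ to the left of $u_1$, and put $G(u)=\int_{-\infty}^ug$.

We have $y_p^q\ge y_p^p$ for $p<q$, and $y_p^q\le y_p^p$ for $q\le p<Q$. Subject to the latter bounds, the cheapest unit of mass among the indices $p\ge q$ costs $G(u_q+1)-G(u_q)$. Thus (A.2) gives $G(u_q+1)\le\rho b_q$ and $G(1)\le\gamma\rho$. It follows that
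$$G(u+1)\le\rho e^\delta G'(u)+\rho b_1\qquad\text{for almost all }u<0 .$$

Let $\delta\to0$ and $\delta Q\to\infty$. The functions $G$ are bounded and 1-Lipschitz, so a subsequence converges locally uniformly. The inequality passes to the limit in integrated form. We obtain a nonnegative, nondecreasing, Lipschitz function $G$ with
$$G(u+1)\le\rho G'(u)\ \text{ a.e. on }u<0,\qquad G(u)=G(0)+u\ \text{ on }[0,1],\qquad G(1)\le\gamma\rho.\tag{A.3}$$

*Step 3: solving the inequality.* We use a standard iteration for delay inequalities. Integrating (A.3) over $[u-\frac12,u]$ gives
$$G(u+\tfrac12)\le2\rho\,G(u)\qquad(u\le0).$$
In particular, $G$ is positive.

Put $z_0=0$ and $z_{j+1}=e^{z_j}/\rho$. If $G'\ge z_jG$ on $(-\infty,-j)$, then $G(u+1)\ge e^{z_j}G(u)$ for $u<-j-1$, and so $G'\ge z_{j+1}G$ there. By induction this holds for every $j$. The last display then gives $e^{z_j/2}\le2\rho$. Hence $z_j$ increases to the least root $\mu$ of $e^z=\rho z$, and necessarily $0<\mu\le1$.

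For $0<z<\mu$, the integral $J=\int_{-\infty}^0e^{-zu}G(u)\,du$ is finite. Multiply (A.3) by $e^{-zu}$ and integrate by parts:
$$(e^z-\rho z)J+e^z\int_0^1e^{-zv}G(v)\,dv\le\rho G(0).$$
The first term is nonnegative. Drop it and let $z\uparrow\mu$ to obtain
$$G(0)\ge\mu\int_0^1e^{-\mu v}\{G(0)+v\}\,dv .$$
This rearranges to $G(1)\ge(e^\mu-1)/\mu=\rho(1-e^{-\mu})$. Hence $\gamma\ge1-e^{-\mu}$, and so $\mu\le\lambda$. Since $e^z/z$ decreases on $(0,1]$, we conclude that $\rho=e^\mu/\mu\ge e^\lambda/\lambda$. ∎

### A.5 Two lemmas for equal variances

Rescale so that $2\sigma_j^2=1$. Call nonnegative vectors $u=(u_j)_{j\le m}$ and $v=(v_i)_{i>r}$ an *$r$-pair* if
$$v_i(x-\theta_i)^2+a(x)\,u_j(\theta_j-x)^2\ge1\qquad\text{for all }x\ge\theta_i,\tag{A.4}$$
for every $j\le m$ and $i>r$. Each constraint involves only two sample sizes. All other variables enter through the weight $a(x)$.

**Lemma 2.** *Let $0<\varepsilon\le1/36$, $\kappa=(1-13\varepsilon)^{-1}$ and $V>0$.*

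*(a) Suppose that every $i>r$ is removable under $n$ and has $n_i\le V$. There is $w\ge0$ with $|w|\le\varepsilon^{-3}V$ such that $u_j=\kappa(n_j+w_j)$ and $v_i=\kappa n_i$ form an $r$-pair.*

*(b) There is $w\ge0$ with $|w|\le\varepsilon^{-3}V$ such that $\kappa\{(u,0,v)+w\}$ is an $r$-design for every $r$-pair with $\max_iv_i\le V$. Here the zeros occupy coordinates $m+1,\dots,r$.*

*Proof.* Put $x^*=\theta_{r+1}$ and
$$y_g=x^*+V^{-1/2}\{(1+\varepsilon)^g-1\},\qquad g=0,1,2,\dots$$
For each $g\ge2$ with $a(y_g)\ge1$, we will choose a set $A_g$ of at most $a(y_g)$ variables with means above $y_g$. Give each member the amount $1/\{a(y_g)(y_g-y_{g-1})^2\}$, and let $w$ be the total allocation. Then
$$|w|\le V\varepsilon^{-2}\sum_{g\ge2}(1+\varepsilon)^{-2(g-1)}\le\varepsilon^{-3}V .$$

Fix $i>r$. Let $h\le V$ denote $n_i$ in (a) and $v_i$ in (b). It suffices to prove the relevant constraint before multiplication by $\kappa$, with $1-13\varepsilon$ in place of $1$.

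First let $x\ge x^*$. Choose $g\ge2$ with $y_{g-2}\le x<y_{g-1}$, and write $y=y_g$. We may assume $h(x-\theta_i)^2<1$, since otherwise the constraint holds. Then
$$\sqrt h\,(y-x)\le3\varepsilon\sqrt h\,(x-x^*+V^{-1/2})\le6\varepsilon ,$$
and hence $h(y-\theta_i)^2\le h(x-\theta_i)^2+13\varepsilon$. So it suffices to show that the second term of the constraint at $x$ is at least
$$\psi=1-h(y-\theta_i)^2 .$$
If $a(y)=0$, the hypothesis at $y$ gives $\psi\le0$, and we are done. Otherwise all of the top $m$ means exceed $y$, and
$$a(y)\,w_j(\theta_j-x)^2\ge1\ge\psi\qquad(j\in A_g).\tag{A.5}$$

For (a), let $A_g$ consist of the $a(y)$ variables whose terms make up $\Psi_y(n)$. A top variable $j\notin A_g$ has a term at least as large as their average. Thus
$$a(y)\,n_j(\theta_j-y)^2\ge\Psi_y(n)\ge\psi .$$
Together with (A.5) and $a(x)\ge a(y)$, this gives $a(x)(n_j+w_j)(\theta_j-x)^2\ge\psi$ for every $j\le m$.

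For (b), let $A_g$ consist of the $a(y)-1$ variables outside the top $m$ with means above $y$. By (A.4) at $y$ and by (A.5), each of the $m-1+a(y)$ variables above $y$ has a term of at least $\psi/a(y)$ at $x$. The sum $\Psi_x$ omits at most $m-1$ of them, so $\Psi_x\ge\psi$.

Finally, let $\theta_i\le x<x^*$. In both parts the second term is nonincreasing in $x$ on this range. At $x^*$ it is at least $1-13\varepsilon$, by the case $i=r+1$ just proved. ∎

The next lemma is a vector form of ski rental, close to the vertex cover result of Wang and Wong (2015). Its proof combines the lattice argument of Topkis (1978) with the be-the-leader inequality of Kalai and Vempala (2005).

**Lemma 3.** *For $1\le t\le N$, let $f_t(u)=\max_{j\le m}f_{tj}(u_j)$, where each $f_{tj}:[0,\infty)\to[0,\infty]$ is nonincreasing, lower semicontinuous and finite somewhere. Put*
$$F_t=\min_{u\ge0}\Bigl\{|u|+\sum_{p\le t}f_p(u)\Bigr\}.$$
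*For $\gamma\in(0,1]$, there are random vectors $U_1\le\dots\le U_N$ with*
$$\mathbb E\Bigl[|U_t|+\sum_{p\le t}f_p(U_p)\Bigr]\le\frac{F_t}{1-e^{-\gamma}}\qquad\text{for all }t.$$
*For $t=N$, the right side may be multiplied by $\gamma$.*

*Proof.* We have $f_t(u\wedge u')=\max\{f_t(u),f_t(u')\}$ and $f_t(u\vee u')\le\min\{f_t(u),f_t(u')\}$. So, for $z>0$, the function
$$\Phi_{t,z}(u)=z|u|+\sum_{p\le t}f_p(u)$$
is submodular.

Work on the orthant or on a box with lower corner $0$. If $u$ minimizes $\Phi_{t,z}$, submodularity gives $\Phi_{t,z}(u\vee u')\le\Phi_{t,z}(u')$ for all $u'$. The compact set of minimizers is therefore closed under $\vee$ and has a largest element $u_t(z)$. The inequality survives the addition of a nonincreasing function. Hence $u_t(z)$ is nondecreasing in $t$ and nonincreasing in $z$.

Let $u^*=u_N(1)$ on the orthant. From now on, restrict all minimizations to the box $[0,u^*]$, and write $\phi_t(z)$ for the minimum. By the monotonicity in $t$, $\phi_t(1)=F_t$.

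The function $\phi_t$ is concave and Lipschitz on $[0,1]$, and $\phi_t'(z)=|u_t(z)|$ almost everywhere. Also $\phi_t(z)\ge\phi_{t-1}(z)+f_t(u_t(z))$, with $\phi_0=0$. Therefore
$$|u_t(z)|+\sum_{p\le t}f_p(u_p(z))\le\phi_t'(z)+\phi_t(z)\quad\text{almost everywhere.}$$

Draw $Z$ with density $e^z/(e^\gamma-1)$ on $(0,\gamma)$, and set $U_t=u_t(Z)$. The expected cost at stage $t$ is at most
$$\frac{e^\gamma\phi_t(\gamma)-\phi_t(0)}{e^\gamma-1}\le\frac{F_t}{1-e^{-\gamma}} .$$
For $t=N$, put $W=\sum_pf_p(u^*)$. Then $\phi_N(0)=W$ and $\phi_N(\gamma)\le\gamma|u^*|+W$. The left side is thus at most
$$\frac{\gamma|u^*|}{1-e^{-\gamma}}+W\le\frac{\gamma F_N}{1-e^{-\gamma}}.\qquad∎$$

### A.6 Proof of Theorem 4

**(a)** Put $\varepsilon=s^{-1/6}$ and $c_r=C_r^s$, and let $\kappa<2$ be as in Lemma 2. By Lemmas 1(b) and 2(a), each $r$ has an $r$-pair $(u^r,v^r)$ with
$$|u^r|+|v^r|\le\kappa c_r,\qquad\max_iv_i^r\le2\varepsilon^6c_r .\tag{A.6}$$

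For $i>m$ and $j\le m$, let $f_{ij}(z)$ be the least $v_i\in[0,2\varepsilon^5c_{i-1}]$ that satisfies (A.4) with $u_j=z$. Set it to $\infty$ if there is none. These functions satisfy the hypotheses of Lemma 3. Put $f_i(u)=\max_jf_{ij}(u_j)$.

*Step 1: the caps on $v_i$ cost little.* Fix $r$ and set $r_0=r$. Let $r_{q+1}$ be the smallest index with $c_{r_{q+1}}<\varepsilon c_{r_q}$. If there is none, set $r_{q+1}=k$ and stop.

For $r_q<i\le r_{q+1}$ we have $c_{i-1}\ge\varepsilon c_{r_q}$. By (A.6), $v_i^{r_q}$ then respects the cap. Taking $u$ to be the sum of the $u^{r_q}$ with $r_q<k$ gives
$$\min_u\Bigl\{|u|+\sum_{i>r}f_i(u)\Bigr\}\le\kappa\sum_{q:\,r_q<k}c_{r_q}\le\frac{\kappa c_r}{1-\varepsilon}.$$

*Step 2: a chain of pairs.* Apply Lemma 3 to $f_k,f_{k-1},\dots,f_{m+1}$, in this order, and call the resulting vectors $U^k\le\dots\le U^{m+1}$. Then $U^{r+1}$ and $(f_i(U^i))_{i>r}$ form an $r$-pair, whose $v$-coordinates are at most $2\varepsilon^5c_r$.

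Let $P^r\in[0,\infty)^k$ be this pair, padded with zeros. The vectors $P^r$ increase as $r$ decreases, and
$$\mathbb E|P^r|\le\frac{\kappa B_r}{(1-\varepsilon)(1-e^{-\gamma})}.$$

*Step 3: from pairs to designs.* Group the indices $r$ by the value of $\lfloor\log c_r/\log(1+\varepsilon)\rfloor$. Call the smallest index in each group a *checkpoint*. In particular, $m$ is a checkpoint.

At a checkpoint $r$, Lemma 2(b) supplies a vector $w^r$ with $|w^r|\le2\varepsilon^2c_r$. Define
$$n^r=\kappa\Bigl(P^r+\sum_{\text{checkpoints }r'\ge r}w^{r'}\Bigr).$$
This is an $r$-design. The sum has total size at most $2\varepsilon^2(2+1/\varepsilon)c_r\le3\varepsilon c_r$.

Every other index $r$ uses the design of the checkpoint in its group, whose benchmark is at most $(1+\varepsilon)B_r$. We have thus built a schedule. Since $c_r\le B_r/(1-e^{-\gamma})$ for all $r$, it satisfies
$$\mathbb E|n^r|\le\{1+O(\varepsilon)\}\frac{B_r}{1-e^{-\gamma}},$$
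with an absolute constant.

**(b)** Take Example 1 and write $\rho=\rho_{s,\gamma}(\theta)$. Let $b\to\infty$. We may assume that $\rho$ stays bounded. Put $N=k-m=b^2+b$.

For an optimal schedule, let
$$Y_t=\min\{1,\Psi_1(n^{k-t})\},\qquad y_t=\mathbb EY_t,\qquad W_t=\sum_{p\le t}(1-y_p).$$
Since $a(1)=1$, we have $\Psi_1(n)=(b^2-1)^2\min_{j\le m}n_j$. The top group therefore costs at least $bY_t$ at stage $t$. Taking $x=1$ in (3.2) shows that each variable removable at stage $t$ has sample size at least $1-Y_t$.

We can choose a different removable variable at each stage, and sample sizes never decrease. Hence
$$\mathbb E|n^{k-t}|\ge by_t+W_t .\tag{A.7}$$

At $t=N$, (3.5) gives $by_N+W_N\le\rho\gamma(b+2)$. Since $y_t$ is nondecreasing, $W_N\ge N(1-y_N)$, and so $1-y_N=O(1/b)$. Thus
$$W_t\le W_N\le(\rho\gamma-1)b+O(1).\tag{A.8}$$

Put $Z_t=W_t-\rho(t+4\sqrt b)-(\rho-1)b$. For $1\le t\le b$, (3.4) and (A.7) give
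$$Z_t-Z_{t-1}=1-y_t-\rho\ge Z_t/b .$$
At $t=\lfloor\gamma b\rfloor$, it follows that
$$Z_t\ge(1-1/b)^{-t}Z_0=-e^\gamma(\rho-1)b+o(b).$$
On the other hand, (A.8) gives $Z_t\le-\rho b+o(b)$. So $\rho\le e^\gamma(\rho-1)+o(1)$, which is $\rho\ge1/(1-e^{-\gamma})-o(1)$.

**(c)** Put $\Delta_i=\theta_m-\theta_i$ for $i>m$. Taking $x=\theta_m$ in (3.2) shows that a removable variable has $n_i\ge\Delta_i^{-2}$. Hence
$$C_r^s\ge\sum_{i>r}\Delta_i^{-2}+s\Delta_{r+1}^{-2}.$$
Set $n_i^r=(1+m/s)\Delta_i^{-2}$ for $i>r$, set $n_j^r=(1+s/m)\Delta_{r+1}^{-2}$ for $j\le m$, and set the other coordinates to zero. By (3.3), these vectors are $r$-designs. They increase as $r$ decreases, and $|n^r|\le(1+m/s)C_r^s$. ∎
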